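# STRUCTURAL COMPATIBILITY IS NECESSARY FOR CONVEX FAMILIES: A BEURLING–DENY CRITERION FOR ENTROPIC WASSERSTEIN DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A family of probability measures is structurally compatible with an energy if some retraction onto it increases neither the energy nor the Wasserstein distance to any member. Compatibility keeps every Wasserstein proximal step inside the family. We prove a converse. Let the energy be Shannon entropy plus a $C^2$ semiconvex potential that is bounded below, optionally with a power entropy and a smooth bounded positive semidefinite interaction. A closed family in $\mathcal P_2(\mathbb R^d)$ is then compatible if and only if it is geodesically convex and the gradient flow is tangent to it at every member. The family need not be smooth or finite-dimensional. The retraction can be chosen independently of the energy. It is 1-Lipschitz for $W_2$, and it lowers the energy of each measure by at least the relative entropy between that measure and its image. For a wider class of mixture-convex perturbations of entropy, compatibility is equivalent to exactness together with closure under barycenters. Examples show that neither convexity nor the entropy term can simply be dropped, and that the nearest-point projection does not serve as the retraction. Pure power entropies are not covered.

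## 1 INTRODUCTION

For an energy $\mathcal F$ on $\mathcal P=\mathcal P_2(\mathbb R^d)$, the Wasserstein proximal step is

$$\mathsf J_\tau\nu=\operatorname*{arg\,min}_{\mu\in\mathcal P}\Big\{\mathcal F(\mu)+\frac1{2\tau}W_2^2(\mu,\nu)\Big\}.\tag{1}$$

Call a family $\mathcal Q\subset\mathcal P$ *exact* if $\mathsf J_\tau\mathcal Q\subset\mathcal Q$ for all $\tau>0$. Anonymous (2026) isolated a sufficient condition, structural compatibility. It asks for a statistic whose fibers each contain a representative in $\mathcal Q$ that is best both for the energy and for the distance to every member of $\mathcal Q$. The example is the mean–covariance statistic, where Gelbrich's inequality and the maximum entropy principle select the same law.

To use this condition, one must first guess the statistic and then prove two sharp inequalities over all probability measures. That paper does not decide whether exactness can have other causes. It also shows that tangency of the gradient at one point does not imply exactness. This leaves the following question.

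> *Can one tell from the family alone that a compatible statistic exists, and if so, what is it?*

We answer it for energies that contain Shannon entropy. Section 2 constructs the statistic. Section 3 reduces its existence to convexity and tangency. Sections 4 and 5 give examples and counterexamples.

**Main contributions.**

- **The family determines its statistic.** For the energies of Assumption 1, a closed family is compatible exactly when it is exact and closed under barycenters. It then carries a canonical 1-Lipschitz retraction satisfying an entropy Pythagorean inequality (Theorem 1).
- **An invariance criterion is the main result.** For the free energies of Assumption 2, compatibility of a closed family is equivalent to geodesic convexity plus tangency of the flow at every member (Theorem 2). For closed convex families, tangency, flow invariance, exactness and compatibility therefore coincide.
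- **Properties transfer from the flow to the scheme.** Under Assumption 2, every closed geodesically convex constraint preserved by the flow is preserved by proximal steps of every size (Corollary 1).

**Relation to prior work.** In a Hilbert space, a closed convex set is invariant under the flow of a convex energy exactly when the nearest-point projection does not increase the energy. This is the abstract Beurling–Deny criterion (Brezis, 1973; Barthélemy, 1996; Ouhabaz, 1996). Theorem 2 is a Wasserstein counterpart, with a different retraction.

The passage from a given retraction to exactness is known. It appears in Anonymous (2026), in Lavenant's Gaussian-preservation criterion (Peyré, 2025), and for harmonic maps in Lavenant (2019). The new direction is the construction of the retraction. Flow interchange (Matthes et al., 2009) also yields estimates for proximal steps, but uses an auxiliary gradient flow. Barycenter closure has recently been studied by Aldrigo (2026) and Zobel and Munk (2026). In general it is stronger than geodesic convexity.

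Several ideas below are borrowed. Our retraction adapts the sunny retractions of Banach space theory (Bruck, 1973; Reich, 1973), with mixtures in place of rays. Distance domination in Banach spaces goes back to Beauzamy and Maurey (1977). The energy inequality has the form of Csiszár's (1975). Weak closedness of convex families is due to Naldi and Savaré (2021), and entropy-penalized barycenters were studied by Bigot et al. (2019) and Carlier et al. (2021).

## 2 COMPATIBILITY AND THE CANONICAL STATISTIC

Write

$$M(\mu)=\int|x|^2d\mu,\qquad C(\mu,\nu)=\tfrac12W_2^2(\mu,\nu),\qquad[\mu,\nu]_\varepsilon=(1-\varepsilon)\mu+\varepsilon\nu .$$

A law is *positive* if it is equivalent to Lebesgue measure. We identify absolutely continuous laws with their densities. Set $\mathrm{Ent}(\mu)=\int\mu\log\mu$, with value $+\infty$ if $\mu$ has no density. Topological terms refer to $W_2$ unless stated otherwise.

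**Assumption 1 (Entropic energy).** $\mathcal F=\mathrm{Ent}+\mathcal G$, where $\mathcal G:\mathcal P\to(-\infty,\infty]$ is bounded below, convex under mixtures, and narrowly lower semicontinuous on bounded sets. The set $\mathcal D$ of positive laws of finite energy is dense in $\mathcal P$.

For $\nu_1,\dots,\nu_k\in\mathcal P$ and $\lambda_i>0$, the functional

$$\mathcal F+\mathcal B,\qquad\mathcal B=\sum_i\lambda_iC(\cdot,\nu_i),\tag{2}$$

then has a unique minimizer, the *penalized barycenter*. The case $k=1$ is (1). If the $\nu_i$ are absolutely continuous, $\mathcal B$ alone has a unique minimizer, the *barycenter* (Agueh and Carlier, 2011).

A family is *closed under barycenters* if it contains the barycenters of its absolutely continuous members. It is *convex* if any two members have a $W_2$-midpoint in the family. For a closed family, this means that any two members are joined by a geodesic inside it.

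**Definition 1 (Structural compatibility).** $\mathcal Q$ is compatible with $\mathcal F$ if there is a map $R:\mathcal P\to\mathcal Q$, equal to the identity on $\mathcal Q$, such that

$$\mathcal F(R\mu)\le\mathcal F(\mu),\qquad W_2(R\mu,\nu)\le W_2(\mu,\nu)\qquad(\mu\in\mathcal P,\ \nu\in\mathcal Q).\tag{3}$$

These are the two domination conditions of Anonymous (2026, Theorem 1). A statistic $S$ with section $q_\theta$ gives $R\mu=q_{S\mu}$. Conversely, $R$ is itself a statistic.

**Definition 2 (Foot).** A member $q\in\mathcal Q$ is a foot of $\mu$ if

$$W_2([q,\mu]_\varepsilon,\nu)\ge W_2(q,\nu)\qquad\text{for all }\nu\in\mathcal Q,\ \varepsilon\in[0,1].\tag{4}$$

This definition does not involve the energy.

**Theorem 1 (Canonical statistic).** *Let $\mathcal F$ satisfy Assumption 1 and let $\mathcal Q\subset\mathcal P$ be nonempty and closed. The following are equivalent.*

*(i) $\mathcal Q$ is compatible with $\mathcal F$.*

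*(ii) $\mathcal Q$ contains every penalized barycenter of its members.*

*(iii) $\mathcal Q$ is closed under barycenters, and $\mathsf J_\tau\mathcal Q\subset\mathcal Q$ along some sequence $\tau\downarrow0$.*

*(iv) There is a retraction $R:\mathcal P\to\mathcal Q$ such that, for all $\mu,\mu'\in\mathcal P$,*

$$W_2(R\mu,R\mu')\le W_2(\mu,\mu'),\tag{5}$$

$$\mathcal F(R\mu)+\mathrm{KL}(\mu\,\|\,R\mu)\le\mathcal F(\mu).\tag{6}$$

*If they hold, $\mathcal Q$ is exact and every $\mu\in\mathcal D$ has exactly one foot. There is exactly one continuous map $R_{\mathcal Q}$ sending each $\mu\in\mathcal P$ to a foot, and it satisfies (iv).*

**Interpretation.** Inequality (5) is a Gelbrich inequality for the family. Inequality (6) is a quantitative maximum entropy principle on each fiber. The same map $R_{\mathcal Q}$ serves every energy satisfying Assumption 1 with which $\mathcal Q$ is compatible.

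The statistic is a generalized form of moment matching. Let $\varphi_{q,\nu}$ be the Kantorovich potential from $q$ to a positive law $\nu$, as defined in Appendix A.2. For $\mu\in\mathcal D$, the law $R_{\mathcal Q}\mu$ is the unique $q\in\mathcal Q$ with

$$\int\varphi_{q,\nu}\,d(\mu-q)\ge0\qquad\text{for all positive }\nu\in\mathcal Q.\tag{7}$$

For Gaussians these potentials are quadratic, and (7) matches the mean and covariance.

## 3 MAIN INVARIANCE THEOREM: CONVEXITY AND TANGENCY ARE ENOUGH

Condition (iii) still refers to minimization over all of $\mathcal P$. For the following energies it can be replaced by conditions on the family and the flow.

**Assumption 2 (Free energy).** For some $a\ge0$ and $m>1$,

$$\mathcal F(\mu)=\int\mu\log\mu+a\int\mu^m+\int V\,d\mu+\frac12\iint K\,d\mu\,d\mu.\tag{8}$$

Here $V\in C^2$, and both $V$ and $\nabla^2V$ are bounded below. The kernel $K\in C^2(\mathbb R^d\times\mathbb R^d)$ is symmetric and positive semidefinite, and is bounded together with its first two derivatives.

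Such an energy satisfies Assumption 1 and generates a Wasserstein gradient flow $\mathsf S_t$ on $\mathcal P$. For $a=0$ and $K=0$, this is the Fokker–Planck flow.

**Theorem 2 (Invariance criterion).** *Let $\mathcal F$ satisfy Assumption 2 and let $\mathcal Q\subset\mathcal P$ be nonempty and closed. Conditions (i)–(iv) are equivalent to each of the following.*

*(v) $\mathcal Q$ is convex and exact.*

*(vi) $\mathcal Q$ is convex and $\mathsf S_t\mathcal Q\subset\mathcal Q$ for all $t>0$.*

*(vii) $\mathcal Q$ is convex and, for every $q\in\mathcal Q$,*

$$\liminf_{t\downarrow0}\frac{\operatorname{dist}_{W_2}(\mathsf S_tq,\mathcal Q)}{t}=0.\tag{9}$$

**Why the theorem holds.** Minimize (2) over $\mathcal Q$ only. At the minimizer, the gradient of (2) is a sum $g+\sum_ih_i$, with one term for the energy and one for each distance. Invariance allows motion in the direction $-g$, and convexity allows motion in each direction $-h_i$. Adding the resulting inequalities gives $\|g+\sum_ih_i\|^2\le0$.

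Two obstacles remain. A geodesic can tear the density, so the entropy need not vary as its gradient predicts. A short run of the flow repairs this without leaving $\mathcal Q$. Also, stationary points of barycenter problems need not be minimizers (Álvarez-Esteban et al., 2016, Example 3.1). The Shannon term removes this obstacle by forcing full support. Appendices A.6 and A.7 give the proof.

**Corollary 1 (Transfer principle).** *Let $\mathcal F$ satisfy Assumption 2.*

1. *Let $\Psi$ be lower semicontinuous with convex sublevel sets. If $\Psi$ is nonincreasing along the flow, then $\Psi(\mathsf J_\tau\mu)\le\Psi(\mu)$ for all $\mu$ and $\tau>0$.*
2. *Let $\mathcal Q$ be nonempty, closed, convex and flow-invariant. Consider any nondecreasing function of the quantities $\mathcal F(\mu_j)$, $W_2(\mu_j,\mu_l)$ and $W_2(\mu_j,\nu)$, where $1\le j,l\le n$ and $\nu\in\mathcal Q$. It has the same infimum over $\mathcal Q^n$ as over $\mathcal P^n$.*
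3. *Every nonempty intersection of closed compatible families is compatible.*

## 4 REALIZATIONS IN FINITE AND INFINITE DIMENSION

The construction recovers three familiar reductions. It also applies where no statistic is apparent beforehand.

**Proposition 1 (Examples).** *Take $a=0$ and $K=0$ in Assumption 2. Each family below is compatible. In (d) and (e), assume that $V$ is convex and that $\pi=e^{-V}$ is a probability density.*

*(a) Gaussians, including degenerate ones, for quadratic $V$. The map $R_{\mathcal Q}$ matches mean and covariance.*

*(b) Product laws, for $V(x)=\sum_jV_j(x_j)$. The map $R_{\mathcal Q}$ takes the product of the marginals.*

*(c) Laws invariant under a compact group of orthogonal maps preserving $V$. The map $R_{\mathcal Q}$ averages over the group.*

*(d) The ball $\{\mathrm{KL}(\cdot\|\pi)\le c\}$, with $c>0$. For $\mu\in\mathcal D$ and $s>0$, let $\mu^s=\int_0^\infty s^{-1}e^{-r/s}\,\mathsf S_r\mu\,dr$. If $\mathrm{KL}(\mu^s\|\pi)=c$, then $R_{\mathcal Q}\mu=\mu^s$.*

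*(e) The warm starts $\{\mu\le A\pi\}$, with $A\ge1$.*

*(f) The laws dominated by the standard Gaussian in convex order, for $V=|x|^2/2$.*

In (d), the retraction runs the diffusion until an exponential time, whose mean is tuned to the prescribed entropy. Different initial laws generally need different means, yet (5) still holds.

## 5 WHAT THE HYPOTHESES DO AND DO NOT ALLOW

**Proposition 2 (Three obstructions).**

*(a) For $\mathcal F=\mathrm{Ent}$ on $\mathbb R$, there is a closed flow-invariant family that is not exact.*

*(b) For $\mathcal F=M/2$ on $\mathbb R^2$, there is a closed, convex, flow-invariant and exact family that is not compatible.*

*(c) For the product laws on $\mathbb R^2$, there is a measure $\mu$ none of whose nearest points satisfies the transport inequality in (3).*

Part (a) shows the role of convexity, and part (b) the role of entropy. Part (c) shows why the Hilbert-space proof does not carry over.

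| Result | Energy | Conclusion |
|---|---|---|
| Thm. 1 | Assumption 1 | compatible ⇔ exact and closed under barycenters |
| Thm. 2 | Assumption 2 | compatible ⇔ convex and everywhere tangent |
| Prop. 2(a) | Shannon entropy | invariance alone does not give exactness |
| Prop. 2(b) | potential only | convexity and exactness do not give compatibility |

Table 1: **Logical relations for closed families.**

## 6 CONCLUSION

For the free energies (8), structural compatibility is the only way in which a closed convex family can be exact. Its statistic is fixed by the transport geometry of the family. Once convexity and tangency are checked, the transport inequality, the entropy inequality and exactness at all step sizes follow together.

## LIMITATIONS

The proofs use the Shannon term to obtain full support, so they do not settle the converse for pure power entropies. Exact families that are not convex lie outside the criterion. Tangency is required at every member, including singular ones. The general construction of $R_{\mathcal Q}$ is an existence argument and gives no algorithm.

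## A COMPLETE PROOFS

### A.1 Compactness

We use Brenier's theorem, Kantorovich duality, and joint convexity of $C$ under mixtures. Narrow limits of optimal plans with bounded second moments are optimal (AGS, Proposition 7.1.3).

Comparison with the probability density proportional to $e^{-|x|}$ shows that $\mathrm{Ent}\ge-c(1+M^{1/2})$, and that $\mathrm{Ent}$ is narrowly lower semicontinuous on bounded sets. The same holds for $\mathcal F$. Hence (2) has a minimizer, which is unique by strict convexity of entropy under mixtures. Comparing with elements of the dense set $\mathcal D$ in (1) gives $\mathsf J_\tau q\to q$ as $\tau\downarrow0$.

Say that $\mu_n\rightharpoonup\mu$ *with excess* $\delta$ if $\mu_n\to\mu$ narrowly and $M(\mu_n)\to M(\mu)+\delta<\infty$. Every bounded sequence has such a subsequence, with $\delta\ge0$.

**Lemma 1.** *Suppose $\mu_n\rightharpoonup\mu$ with excess $\delta$.*

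*(a) $W_2^2(\mu_n,\nu)\to W_2^2(\mu,\nu)+\delta$ for every $\nu\in\mathcal P$.*

*(b) If all $\mu_n$ lie in a closed convex family $\mathcal Q$, then $\mu\in\mathcal Q$.*

*Proof.* (a) Write $W_2^2(\mu,\nu)=M(\mu)+M(\nu)-2\Gamma(\mu,\nu)$, where $\Gamma$ is the maximum of $\mathbb E[X\cdot Y]$ over couplings. For compactly supported $\nu$, the function $\Gamma(\cdot,\nu)$ is $W_1$-Lipschitz, and $\mu_n\to\mu$ in $W_1$. The general case follows because $\Gamma(\mu_n,\cdot)$ is $W_2$-Lipschitz with the bounded constant $M(\mu_n)^{1/2}$.

(b) By (a), $W_2^2(\mu_n,\mu)\to\delta$, and we can choose $l(n)>n$ with $W_2^2(\mu_n,\mu_{l(n)})\to2\delta$. Let $r_n\in\mathcal Q$ be a midpoint of this pair. It is the law of $(X_n+Y_n)/2$ for some optimal coupling. Every narrow limit of these couplings is an optimal coupling of $\mu$ with itself, hence diagonal. So $r_n\to\mu$ narrowly. Moreover,

$$M(r_n)=\tfrac12M(\mu_n)+\tfrac12M(\mu_{l(n)})-\tfrac14W_2^2(\mu_n,\mu_{l(n)})\to M(\mu)+\delta/2 .$$

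Repeating this halving and using (a) gives $\operatorname{dist}^2(\mu,\mathcal Q)\le2^{-j}\delta$ for every $j$. ∎

Fix absolutely continuous $\nu_1,\dots,\nu_k$, and let $b(\lambda)$ be their barycenter for weights $\lambda$ in the probability simplex. By Lemma 1(a), any subsequential limit of a minimizing sequence for $\mathcal B$ is a minimizer and has zero excess. Thus

$$\text{every minimizing sequence for }\mathcal B\text{ converges to }b(\lambda)\text{ in }W_2.\tag{10}$$

If $\lambda^n\to\lambda$, then $b(\lambda^n)$ is such a sequence. Hence $b$ is continuous.

### A.2 Differentiating the transport cost along mixtures

Let $q\in\mathcal P$ and let $\nu$ be positive. There is a unique finite convex function $w$ on $\mathbb R^d$ with $w(0)=0$ and $(\nabla w)_\#\nu=q$. Put

$$\varphi=\varphi_{q,\nu}=\tfrac12|\cdot|^2-w^*,\qquad\psi=\tfrac12|\cdot|^2-w .$$

Then

$$\varphi(x)+\psi(y)\le\tfrac12|x-y|^2,\qquad\int\varphi\,dq+\int\psi\,d\nu=C(q,\nu).\tag{11}$$

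Both potentials are bounded above by quadratics. Their integrals against any element of $\mathcal P$ are therefore defined in $[-\infty,\infty)$.

**Lemma 2.** *Let $\mu_0,\mu_1\in\mathcal P$, with $\mu_1$ absolutely continuous. The convex function $c(\varepsilon)=C([q,\mu_0]_\varepsilon,[\nu,\mu_1]_\varepsilon)$ satisfies*

$$c'(0^+)\le\int\varphi\,d(\mu_0-q)+\int\psi\,d(\mu_1-\nu).$$

*Proof.* For $0<\varepsilon<1$, let $w_\varepsilon,\varphi_\varepsilon,\psi_\varepsilon$ be the corresponding functions for the perturbed pair. The affine function

$$\ell_\varepsilon(s)=\int\varphi_\varepsilon\,d[q,\mu_0]_s+\int\psi_\varepsilon\,d[\nu,\mu_1]_s$$

satisfies $\ell_\varepsilon(0)\le c(0)$ and $\ell_\varepsilon(\varepsilon)=c(\varepsilon)$. Therefore

$$\ell_\varepsilon(1)\ge c(\varepsilon)+(1-\varepsilon)\frac{c(\varepsilon)-c(0)}\varepsilon.\tag{12}$$

The perturbed optimal plans converge narrowly to the unique optimal plan for $(q,\nu)$. So, for almost every $y$, the point $(y,\nabla w(y))$ is a limit of points in the graphs of $\partial w_\varepsilon$. By monotonicity, the sets $\partial w_\varepsilon$ are locally uniformly bounded as $\varepsilon\downarrow0$. Every locally uniform subsequential limit of $w_\varepsilon$ vanishes at zero and has gradient $\nabla w$ almost everywhere. Hence $w_\varepsilon\to w$ locally uniformly.

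It follows that $\liminf w_\varepsilon^*\ge w^*$ pointwise. Also $w_\varepsilon^*\ge0$ and $w_\varepsilon\ge-c_0|\cdot|$, uniformly for small $\varepsilon$. Fatou's lemma gives

$$\limsup_{\varepsilon\downarrow0}\ell_\varepsilon(1)\le\int\varphi\,d\mu_0+\int\psi\,d\mu_1.$$

Combine this with (11) and (12). ∎

Taking $\mu_0=\mu$ and $\mu_1=\nu$ shows that every foot of $\mu$ satisfies (7). Conversely, (7) and (11) give (4) for positive $\nu$. The two conditions are therefore equivalent when the positive members are dense in $\mathcal Q$.

### A.3 Existence of feet

**Lemma 3.** *Let $\mathcal Q$ be nonempty, closed and closed under barycenters, and suppose its absolutely continuous members are dense in it. Then every $\mu\in\mathcal P$ has a foot.*

*Proof.* Midpoints of absolutely continuous members are barycenters. Passing to limits of optimal plans shows that $\mathcal Q$ is convex.

Choose a dense sequence $(\nu_i)$ of absolutely continuous members, and fix $k$. For $\lambda$ in the probability simplex on $k$ points, put

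$$f_{i,\lambda}(\varepsilon)=C([b(\lambda),\mu]_\varepsilon,\nu_i),\qquad A_i=\{\lambda:f_{i,\lambda}(\varepsilon)\ge f_{i,\lambda}(0)\text{ for all }\varepsilon\in[0,1]\}.$$

The sets $A_i$ are closed because $b$ is continuous. By the definition of a barycenter, $\sum_i\lambda_if_{i,\lambda}$ is minimal at $\varepsilon=0$. Hence $f_{i,\lambda}'(0^+)\ge0$ for some $i$ with $\lambda_i>0$. Since $f_{i,\lambda}$ is convex, this gives $\lambda\in A_i$.

Thus each face of the simplex is covered by the sets $A_i$ indexed by its vertices. The Knaster–Kuratowski–Mazurkiewicz lemma gives a point of $\bigcap_iA_i$. Its barycenter $q_k\in\mathcal Q$ satisfies (4) for $\nu_1,\dots,\nu_k$.

Taking $\varepsilon=1$ and $\nu=\nu_1$ shows that $(q_k)$ is bounded. Along a subsequence, $q_k\rightharpoonup q$ with some excess $\delta$, and $q\in\mathcal Q$ by Lemma 1(b). The mixtures $[q_k,\mu]_\varepsilon$ have excess $(1-\varepsilon)\delta$. Lemma 1(a) gives

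$$W_2^2([q,\mu]_\varepsilon,\nu_i)+(1-\varepsilon)\delta\ge W_2^2(q,\nu_i)+\delta$$

for every $i$. By density, $q$ is a foot. ∎

### A.4 Feet lower the energy

**Lemma 4.** *Under Assumption 1, every $\mathsf J_\tau q$ is positive. If $q$ is a foot of $\mu$ in $\mathcal Q$ and $\nu=\mathsf J_\tau q$ lies in $\mathcal Q$, then*

$$\mathcal F(\nu)+\mathrm{KL}(\mu\|\nu)+\frac{C(q,\nu)}\tau\le\mathcal F(\mu).\tag{13}$$

*Proof.* First let $q$ be arbitrary, let $\nu=\mathsf J_\tau q$, and suppose $\mathcal F(\mu)<\infty$. For $\nu_\varepsilon=[\nu,\mu]_\varepsilon$,

$$\mathrm{Ent}(\nu_\varepsilon)=(1-\varepsilon)\big(\mathrm{Ent}(\nu)-\mathrm{KL}(\nu\|\nu_\varepsilon)\big)+\varepsilon\big(\mathrm{Ent}(\mu)-\mathrm{KL}(\mu\|\nu_\varepsilon)\big).$$

Convexity of $\mathcal G$ then gives

$$\mathcal F(\nu_\varepsilon)-\mathcal F(\nu)\le\varepsilon\big(\mathcal F(\mu)-\mathcal F(\nu)-\mathrm{KL}(\mu\|\nu_\varepsilon)\big).$$

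Use $\nu_\varepsilon$ as a competitor in (1), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Lower semicontinuity of relative entropy yields

$$\mathcal F(\nu)+\mathrm{KL}(\mu\|\nu)\le\mathcal F(\mu)+\frac\Delta\tau,\qquad\Delta=\frac d{d\varepsilon}\Big|_{0^+}C(q,\nu_\varepsilon).\tag{14}$$

By convexity, $\Delta\le C(q,\mu)<\infty$. Hence $\mu\ll\nu$. Choosing $\mu\in\mathcal D$ proves that $\nu$ is positive.

Now suppose that $q$ is a foot of $\mu$ and $\nu\in\mathcal Q$. We may assume $\mathcal F(\mu)<\infty$. By (11) at $x=y$, followed by (7),

$$\int\psi\,d\mu\le-\int\varphi\,d\mu\le-\int\varphi\,dq .$$

Lemma 2 with $\mu_0=q$ and $\mu_1=\mu$ gives $\Delta\le\int\psi\,d(\mu-\nu)\le-C(q,\nu)$. Insert this in (14). ∎

### A.5 Proof of Theorem 1

The implication (iv) ⇒ (i) is immediate.

**(i) ⇒ (ii).** Applying $R$ does not increase (2). It therefore fixes the unique minimizer.

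**(ii) ⇒ (iii).** The case $k=1$ gives exactness for every $\tau$. For absolutely continuous $\nu_i\in\mathcal Q$, let $q_s\in\mathcal Q$ minimize $\mathcal B+\mathcal F/s$. The lower bound on $\mathcal F$ and comparison with elements of $\mathcal D$ show that $q_s$ stays bounded and $\mathcal B(q_s)\to\inf\mathcal B$ as $s\to\infty$. By (10) and closedness, the barycenter lies in $\mathcal Q$.

**(iii) ⇒ (iv).** The laws $\mathsf J_\tau q$ are positive and converge to $q$, so positive members are dense in $\mathcal Q$. By Lemma 3, every $\mu$ has a foot $q$. Let $\tau\downarrow0$ in (13) along the given sequence. Lower semicontinuity gives

$$\mathcal F(q)+\mathrm{KL}(\mu\|q)\le\mathcal F(\mu)\qquad\text{for every foot }q\text{ of }\mu.\tag{15}$$

In particular, the feet of any $\mu\in\mathcal D$ are positive.

Let $q,q'$ be feet of $\mu,\mu'\in\mathcal D$, and let $(\varphi,\psi)$ be the potentials for $(q,q')$. Since both laws are positive, the potentials for $(q',q)$ are $(\psi,\varphi)$, up to opposite additive constants. Apply (7) at each foot, testing against the other. Duality gives

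$$C(\mu,\mu')\ge\int\varphi\,d\mu+\int\psi\,d\mu'\ge\int\varphi\,dq+\int\psi\,dq'=C(q,q').$$

So feet are unique on $\mathcal D$ and define a 1-Lipschitz map there. Since $\mathcal D$ is dense and $\mathcal Q$ is complete, this map has a unique continuous extension $R_{\mathcal Q}:\mathcal P\to\mathcal Q$, which satisfies (5).

Condition (4) passes to $W_2$-limits. Hence $R_{\mathcal Q}\mu$ is a foot for every $\mu$, and (15) gives (6). For $\mu\in\mathcal Q$, taking $\nu=\mu$ and $\varepsilon=1$ in (4) gives $R_{\mathcal Q}\mu=\mu$. ∎

### A.6 Constrained minimizers are unconstrained minimizers

Under Assumption 2, $\mathcal F$ is $\kappa$-convex along generalized geodesics for some $\kappa\le0$ (AGS, Section 9.3). We use the following consequences (AGS, Corollary 2.4.10 and Theorems 4.0.4 and 11.2.1; Daneri and Savaré, 2008).

- The flow is continuous in $t\ge0$ and has finite energy for $t>0$. It is given by $\mathsf S_t=\lim_n\mathsf J_{t/n}^{\,n}$ and is $e^{-\kappa t}$-Lipschitz.
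- The metric slope $|\partial\mathcal F|$ is lower semicontinuous. If $\mathcal F(q)<\infty$, the speed of $\mathsf S_tq$ equals its slope for almost every $t$, and
$$\mathcal F(q)-\mathcal F(\mathsf S_tq)=\int_0^t|\partial\mathcal F|^2(\mathsf S_rq)\,dr.\tag{16}$$
- With $E(t)=\int_0^te^{\kappa r}dr$, for all $\mu,\nu\in\mathcal P$ and $t>0$,
$$e^{\kappa t}C(\mathsf S_t\mu,\nu)-C(\mu,\nu)\le E(t)\big(\mathcal F(\nu)-\mathcal F(\mathsf S_t\mu)\big).\tag{17}$$

**Lemma 5.** *Under the hypotheses of Theorem 2, (vi) implies (ii).*

*Proof.* Fix $\nu_i\in\mathcal Q$ and $\lambda_i>0$. By invariance, $\mathcal Q$ has members of finite energy. By Lemma 1(b), $\mathcal F+\mathcal B$ attains its minimum over $\mathcal Q$ at some $q$, which has finite energy and hence a density.

Inner products of vector fields below are taken in $L^2(q)$. Let $\nabla u_i$ be the Brenier map from $q$ to $\nu_i$, and put

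$$h_i=\lambda_i(\mathrm{id}-\nabla u_i),\qquad h=\sum_ih_i.$$

For $X\sim q$ and any square-integrable $Z$, the couplings $(Z,\nabla u_i(X))$ give

$$\mathcal B(\mathrm{Law}\,Z)\le\mathcal B(q)+\mathbb E[h(X)\cdot(Z-X)]+\tfrac12\Big(\sum_i\lambda_i\Big)\mathbb E|Z-X|^2.\tag{18}$$

Let $L$ be a Lipschitz constant for $\mathcal B$ near $q$.

**Step 1: the energy has a gradient at $q$.** By (16), Cauchy–Schwarz and minimality, for small $t$,

$$\frac{W_2^2(\mathsf S_tq,q)}t\le\mathcal F(q)-\mathcal F(\mathsf S_tq)\le\mathcal B(\mathsf S_tq)-\mathcal B(q)\le L\,W_2(\mathsf S_tq,q).\tag{19}$$

Thus $W_2(\mathsf S_tq,q)\le Lt$. By (16) and lower semicontinuity of the slope, $|\partial\mathcal F|(q)\le L$.

Set $p(r)=r+a(m-1)r^m$ and $V_q=V+\int K(\cdot,y)\,dq(y)$. For $\zeta\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, a change of variables gives

$$\frac d{ds}\Big|_0\mathcal F\big((\mathrm{id}+s\zeta)_\#q\big)=-\int p(q)\operatorname{div}\zeta\,dx+\int\nabla V_q\cdot\zeta\,dq.$$

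This linear functional is bounded by $|\partial\mathcal F|(q)\,\|\zeta\|$. It therefore equals $\langle g,\zeta\rangle$ for some $g$ with $\|g\|\le|\partial\mathcal F|(q)$. In particular,

$$p(q)\in W^{1,1}_{\rm loc}(\mathbb R^d),\qquad\nabla p(q)=q\,(g-\nabla V_q).\tag{20}$$

**Step 2: variation along the flow.** Let $\mathrm{id}+tv_t$ be the Brenier map from $q$ to $\mathsf S_tq$, so that $\|v_t\|\le L$. Take $f\in C_c^\infty(\mathbb R^d)$ and $|s|$ small. Then $-sf$ is a Kantorovich potential from $q$ to $\sigma_s=(\mathrm{id}+s\nabla f)_\#q$. By duality and Taylor's formula,

$$C(\mathsf S_tq,\sigma_s)-C(q,\sigma_s)\ge-s\int f\,d(\mathsf S_tq-q)=-st\langle\nabla f,v_t\rangle+O(t^2).$$

Combining this with (17) gives

$$\limsup_{t\downarrow0}\big(-s\langle\nabla f,v_t\rangle\big)\le\mathcal F(\sigma_s)-\mathcal F(q)-\kappa C(q,\sigma_s)=s\langle g,\nabla f\rangle+o(s).$$

Using both signs of $s$, we obtain $\langle\nabla f,v_t\rangle\to-\langle g,\nabla f\rangle$. The field $h$ lies in the $L^2(q)$-closure of such gradients (AGS, Proposition 8.5.2). Hence $\langle h,v_t\rangle\to-\langle g,h\rangle$.

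Now (16), (19) and (18) give

$$\|g\|^2\le\liminf_{t\downarrow0}\frac{\mathcal F(q)-\mathcal F(\mathsf S_tq)}t\le-\langle g,h\rangle.$$

That is,

$$\langle g+h,g\rangle\le0.\tag{21}$$

**Step 3: variation along geodesics.** Fix $i$ and $\eta>0$. Choose a test field $\zeta$ with $\|\zeta+h_i\|\le\eta$. For small $t>0$, define

$$\alpha_t=(\mathrm{id}-th_i)_\#q,\qquad\beta_t=(\mathrm{id}+t\zeta)_\#q,\qquad\gamma_t=\mathsf S_{\eta t}\alpha_t.$$

The law $\alpha_t$ lies on the unique geodesic from $q$ to $\nu_i$. So $\alpha_t$ and $\gamma_t$ belong to $\mathcal Q$. All three laws converge to $q$, and $W_2(\alpha_t,\beta_t)\le\eta t$.

Put $r=W_2(\gamma_t,\beta_t)$. By (17) and the Lipschitz bound on $\mathcal B$,

$$(\mathcal F+\mathcal B)(\gamma_t)-(\mathcal F+\mathcal B)(\beta_t)\le\frac{\eta^2t^2-e^{\kappa\eta t}r^2}{2E(\eta t)}+Lr\le\frac{1+L^2}2\,\eta t+o(t),$$

where the last step maximizes over $r$. By Step 1 and (18),

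$$(\mathcal F+\mathcal B)(\beta_t)\le(\mathcal F+\mathcal B)(q)+t\langle g+h,\zeta\rangle+o(t).$$

Minimality of $q$ therefore gives $0\le\langle g+h,\zeta\rangle+\frac12(1+L^2)\eta$. Letting $\eta\downarrow0$ yields

$$\langle g+h,h_i\rangle\le0.\tag{22}$$

Adding (21) and the inequalities (22) shows that $g+h=0$.

**Step 4: $q$ is positive.** Let $\Omega$ be the interior of $\bigcap_i\operatorname{dom}u_i$. It is convex and $q(\Omega)=1$. The function

$$U=V_q+\sum_i\lambda_i\big(\tfrac12|\cdot|^2-u_i\big)$$

is locally Lipschitz on $\Omega$, and (20) becomes $\nabla p(q)=-q\nabla U$ there.

Let $\Phi(r)=r\log r+ar^m$, so that $\Phi''(r)=p'(r)/r$. For each $n$, the function $\max\{\Phi'(q),-n\}$ is a Lipschitz function of $p(q)$. By the Sobolev chain rule, its gradient on $\Omega$ is $-\nabla U\,\mathbf 1_{\{\Phi'(q)>-n\}}$. These truncations are thus locally Lipschitz on $\Omega$, uniformly in $n$. Since $\Omega$ is connected and $q\not\equiv0$, their decreasing limit is finite and locally Lipschitz. Consequently

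$$\Phi'(q)+U=c_*\quad\text{on }\Omega\tag{23}$$

for a constant $c_*$.

Each $u_i$ has an affine minorant, so $U$ is bounded above on bounded subsets of $\Omega$. By (23), $q$ is bounded away from zero on those sets. Suppose $\Omega$ had a boundary point. On a ball around it, we would have $\min\{p(q),\epsilon\}=\epsilon\mathbf 1_\Omega$ almost everywhere for small $\epsilon>0$. A nonconstant indicator function on a ball is not in $W^{1,1}$, which contradicts (20). Hence $\Omega=\mathbb R^d$.

**Step 5: $q$ is the global minimizer.** Let $\mathcal F(\mu)<\infty$. Apply duality to each transport term, and positive semidefiniteness to the interaction term. This gives

$$(\mathcal F+\mathcal B)(\mu)-(\mathcal F+\mathcal B)(q)\ge\int\big[\Phi(\mu)-\Phi(q)+U(\mu-q)\big]dx.$$

All terms on the right are integrable, except possibly the negative part of $U\mu$. By (23) and convexity of $\Phi$, the integrand is at least $c_*(\mu-q)$. The integral is therefore finite and nonnegative. So $q\in\mathcal Q$ is the penalized barycenter. ∎

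### A.7 Proof of Theorem 2 and Corollary 1

If (i) holds, $\mathcal Q$ is exact by Theorem 1. By (3), the image under $R$ of a midpoint of two members is again a midpoint. This gives (v). The formula $\mathsf S_t=\lim_n\mathsf J_{t/n}^{\,n}$ and closedness give (v) ⇒ (vi). Lemma 5 gives (vi) ⇒ (ii), and (vi) ⇒ (vii) is immediate.

Assume (vii). Fix $q\in\mathcal Q$ and put $f(t)=\operatorname{dist}(\mathsf S_tq,\mathcal Q)$. By Lemma 1, $\mathsf S_tq$ has a nearest point $q'\in\mathcal Q$. Then

$$f(t+s)\le e^{-\kappa s}f(t)+\operatorname{dist}(\mathsf S_sq',\mathcal Q).$$

By (9), the continuous function $e^{\kappa t}f(t)$ has nonpositive lower right Dini derivative at every $t$. It is therefore nonincreasing. Since $f(0)=0$, it vanishes, which is (vi). ∎

For Corollary 1, part 1 is (vi) ⇒ (v) applied to the sublevel sets of $\Psi$. Part 2 follows by replacing every $\mu_j$ with $R_{\mathcal Q}\mu_j$ and using (5) and (6). Part 3 holds because (ii) is stable under intersections. ∎

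### A.8 Proof of Proposition 1

**(a)–(c).** The Fokker–Planck flow preserves these families. The stated maps are 1-Lipschitz retractions. This follows from Gelbrich (1990) in (a), additivity of the cost in (b), and joint convexity of $C$ in (c). So the families are closed and convex, and Theorem 2 applies. Each map $R$ also satisfies $R[R\mu,\mu]_\varepsilon=R\mu$. Thus $R\mu$ is a foot, and $R=R_{\mathcal Q}$ by continuity.

**(d).** Here $\mathcal F=\mathrm{KL}(\cdot\|\pi)$ and $\kappa=0$. Its sublevel sets are closed, convex and invariant.

Let $q=\mu^s$ and $\nu\in\mathcal Q$. By linearity of the flow, $q=[\mathsf S_tq,m_t]_\theta$, where $\theta=1-e^{-t/s}$ and $m_t$ is an average of $\mathsf S_r\mu$ over $r\le t$. In particular, $m_t\to\mu$. By (17),

$$C(\mathsf S_tq,\nu)-C(q,\nu)\le t\big(c-\mathcal F(\mathsf S_tq)\big)=o(t).$$

Convexity of $C(\cdot,\nu)$ on the mixture segment from $\mathsf S_tq$ through $q$ to $m_t$ gives

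$$C([q,m_t]_\varepsilon,\nu)\ge C(q,\nu)-o(t)/\theta.$$

Letting $t\downarrow0$ shows that $q$ is a foot of $\mu$. It is the only one because $\mu\in\mathcal D$.

**(e).** The family is closed, and it is invariant because the flow is a Markov semigroup preserving $\pi$. Along a geodesic $\mu_t=(T_t)_\#\mu_0$,

$$\log\frac{\mu_t}{\pi}(T_tx)=\log\mu_0(x)-\log\det\nabla T_t(x)+V(T_tx).$$

The right side is convex in $t$, so the family is convex.

**(f).** The family is closed and convex because integrals of Lipschitz convex functions are continuous and geodesically convex. For $X\sim\mu$ and an independent standard Gaussian $Z$, the law $\mathsf S_t\mu$ is that of $e^{-t}X+\sqrt{1-e^{-2t}}Z$. This operation preserves convex order and fixes the standard Gaussian. ∎

### A.9 Proof of Proposition 2

Let $\beta=\frac12(\delta_{-1}+\delta_1)$.

**(a).** The heat trajectory $\{\mathsf S_t\beta:t\ge0\}$ is closed and invariant. By uniqueness, $\mathsf J_\tau\beta$ is symmetric. For symmetric $\mu$ we have $C(\mu,\beta)=\frac12\int(|x|-1)^2d\mu$. Hence $\mathsf J_\tau\beta$ has density proportional to $\exp(-(|x|-1)^2/(2\tau))$. This density has a corner at zero, so it is not on the trajectory.

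**(b).** Let $\mathcal Q=\{q_x=\frac12(\delta_x+\delta_{-x}):x\in\mathbb R^2\}$. This family is closed. It is convex because $q_{(x+y)/2}$ is a midpoint of $q_x$ and $q_y$ whenever $x\cdot y\ge0$. The flow and the proximal steps are dilations, so they preserve it.

Let $\mu$ be uniform on the unit circle. Given $x$, choose a unit vector $e\perp x$. Then

$$W_2^2(q_x,q_{te})=|x|^2+t^2,\qquad W_2^2(\mu,q_{te})=1+t^2-4t/\pi.$$

For large $t$, the transport inequality in (3) fails for $R\mu=q_x$. Since $x$ was arbitrary, no compatible retraction exists.

**(c).** Let $\mu=\frac12(\delta_{(1,1)}+\delta_{(-1,-1)})$, and suppose $q=q_1\otimes q_2$ satisfies the transport inequality in (3). Testing against large dilations of $\beta\otimes\delta_0$ and $\delta_0\otimes\beta$ gives $\Gamma(q_j,\beta)\ge1$ for $j=1,2$, with $\Gamma$ as in Lemma 1. Testing against $\delta_{(0,0)}$ gives $M(q_1)+M(q_2)\le2$. Equality in Cauchy–Schwarz forces $q=\beta\otimes\beta$.

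The dilation of $\beta\otimes\beta$ by $s\ge0$ has squared distance $2-2s+2s^2$ from $\mu$. This is smaller at $s=\frac12$ than at $s=1$, so $q$ is not a nearest product law. ∎
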